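# The Restricted Isometry Threshold of Multiple Orthogonal Least Squares for Large Selection Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple orthogonal least squares (MOLS) recovers a sparse signal by adding $L$ indices to a support estimate in each iteration. Wang and Li proved that for $L>1$ it recovers every $K$-sparse signal within $K$ iterations if $\delta_{LK}<\sqrt L/(\sqrt K+2\sqrt L)$. We determine how far this condition can be relaxed when $L$ is large. For noiseless measurements and unit-norm columns, the best possible bound on $\delta_{LK}$ is
$$1-(1+o(1))\,(2L^2)^{-1/5}\qquad(L\to\infty),$$
uniformly in $K\ge L$. We construct matrices on which MOLS fails just above this level, and we prove a matching recovery guarantee. The same arguments give the threshold $1-(1+o(1))(2/L^2)^{1/3}$ for generalized orthogonal matching pursuit (gOMP). Thus, for large $L$, the least squares selection rule has a strictly worse threshold than the cheaper correlation rule.

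## I. Introduction

In sparse recovery, one seeks a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from the measurements
$$\mathbf y=\mathbf\Phi\mathbf x,$$
where $\mathbf\Phi\in\mathbb R^{m\times n}$ and $m<n$. Greedy methods enlarge an estimate of the support and refit by least squares. Orthogonal matching pursuit (OMP) [1] ranks the columns by their correlation with the residual. Orthogonal least squares (OLS) [2] ranks them by the decrease in residual power that each would produce. Taking the $L$ best columns at once gives, respectively, gOMP [3] and the MOLS algorithm of Wang and Li [4]. Table I describes both, with the MOLS rule in the form given by [4, Proposition 1].

**Table I. The MOLS and gOMP algorithms**

| Step | Operation |
|---|---|
| Initialize | $\mathcal T^0=\emptyset$ and $\mathbf r^0=\mathbf y$. Repeat the steps below for $k=1,2,\dots$ |
| Score | Give each $i\notin\mathcal T^{k-1}$ the score $\lvert\langle\phi_i,\mathbf r^{k-1}\rangle\rvert/\lVert\mathbf P^\perp_{\mathcal T^{k-1}}\phi_i\rVert$ (MOLS) or $\lvert\langle\phi_i,\mathbf r^{k-1}\rangle\rvert$ (gOMP). |
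| Identify | Let $\mathcal S^k$ consist of $L$ indices with the largest scores. |
| Update | $\mathcal T^k=\mathcal T^{k-1}\cup\mathcal S^k$ and $\mathbf r^k=\mathbf P^\perp_{\mathcal T^k}\mathbf y$. |

Using the restricted isometry property (RIP) [5], Wang and Li showed that MOLS with $1<L\le K$ succeeds within $K$ iterations if
$$\delta_{LK}<\frac{\sqrt L}{\sqrt K+2\sqrt L}.\tag{1}$$
Wen, Wang and Zhang [6] improved the corresponding result for $L=1$ and asked whether $\delta_{LK}<\sqrt{L/(K+L)}$ suffices for $L>1$. Kim, Wang and Shim [7] found the exact threshold for $L=1$. For general $L$, Kim and Shim [8] obtained the condition $\delta_{LK-L+2}<\sqrt{L/(K+2L-1)}$, which uses a slightly smaller order. For gOMP, Chen and Ge [9] proved that $\delta_{LK+1}<\sqrt{L/(K+L)}$ suffices and showed that the first iteration may miss the support at equality.

When $L>1$, however, an iteration that misses the support does not imply failure, because a later iteration may find several correct indices. Indeed, building on Zhang's analysis of OMP [10], Xu [11] and Wang, Kwon, Li and Shim [12] proved $K$-iteration guarantees for gOMP with isometry constants $1/10$ and $1/8$, at suitable orders, once $L$ exceeds an absolute constant. A counterexample must therefore control the entire run. To our knowledge, the threshold has not previously been determined for either algorithm when $L$ is large.

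Our contributions concern noiseless measurements, unit-norm columns and large $L$. Put
$$\varepsilon_L=\begin{cases}(2L^2)^{-1/5}&\text{for MOLS},\\ (2/L^2)^{1/3}&\text{for gOMP}.\end{cases}\tag{2}$$
Fix $\eta\in(0,1)$, and let $L$ be sufficiently large in terms of $\eta$ alone.

i) We prove that $\delta_{LK}\le1-(1+\eta)\varepsilon_L$ ensures recovery within $K$ iterations. This bound does not depend on $K$ and tends to one. For $L\le K$, each of the bounds quoted above is at most $1/\sqrt2$.

ii) For every $K\ge L$, we construct a matrix with $\delta_{LK}\le1-(1-\eta)\varepsilon_L$ on which recovery within $K$ iterations fails. Hence the exponents and the leading constants in (2) are exact.

iii) We deduce that, for every $K\ge L$, there is a matrix on which MOLS fails in this sense, although gOMP recovers all $K$-sparse signals within $K$ iterations using only $\lceil2L^{3/5}\rceil$ indices per iteration.

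Section II collects preliminaries, and Section III gives the inequalities that govern a single iteration. Section IV proves the guarantee, Section V constructs the counterexample, and Section VI concludes.

## II. Preliminaries

### A. Notations

The columns $\phi_i$ of $\mathbf\Phi$ have unit norm throughout, and there are at least $LK$ of them. The support of $\mathbf x$ is $\mathcal T$, and its elements are called *correct* indices. A set used as a subscript restricts a vector or selects columns. The projection onto the orthogonal complement of the span of $\mathbf\Phi_{\mathcal S}$ is $\mathbf P^\perp_{\mathcal S}$. A prime denotes transposition, and $\mathbf e_t$ is a coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

### B. Definitions and Lemmas

**Definition 1** ([5]). The isometry constant $\delta_s$ is the least $\delta\ge0$ such that $(1-\delta)\|\mathbf v\|^2\le\|\mathbf\Phi\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2$ for all $s$-sparse $\mathbf v$.

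**Definition 2.** An algorithm in Table I *recovers $\mathbf x$ within $k$ iterations* if $\mathcal T\subseteq\mathcal T^k$.

This inclusion is necessary for the least squares estimate on $\mathcal T^k$ to equal $\mathbf x$. In the analysis we let the algorithm perform $K$ iterations even if its residual vanishes earlier. This loses nothing. If $\delta_{LK}<1$ and $\mathcal T\subseteq\mathcal T^K$, then the columns of $\mathbf\Phi_{\mathcal T^K}$ are independent. Hence $\mathbf r^k=\mathbf 0$ exactly when $\mathcal T\subseteq\mathcal T^k$, and at that point least squares returns $\mathbf x$.

**Lemma 1.** Suppose that $\delta_{LK}\le1-\varepsilon$ with $0<\varepsilon<1$.

(a) If $|\mathcal S|\le LK$, then $\|\mathbf\Phi_{\mathcal S}'\mathbf u\|^2\le(2-\varepsilon)\|\mathbf u\|^2$ for all $\mathbf u$.

(b) If $|\mathcal T\cup\mathcal S|\le LK$, then $\|\mathbf P_{\mathcal S}^\perp\mathbf y\|^2\ge\varepsilon\|\mathbf x_{\mathcal T\setminus\mathcal S}\|^2$.

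Both facts are standard. Part (a) is the RIP bound on $\|\mathbf\Phi_{\mathcal S}\|$. For (b), write $\mathbf P_{\mathcal S}^\perp\mathbf y=\mathbf\Phi(\mathbf x-\mathbf v)$ with $\mathbf v$ supported on $\mathcal S$.

**Lemma 2** ([6, Lemma 3]). If $i\notin\mathcal S$ and $\delta_{|\mathcal S|+1}<1$, then $\|\mathbf P_{\mathcal S}^\perp\phi_i\|^2\ge1-\delta_{|\mathcal S|+1}^2$.

## III. Observation

Suppose that $\delta_{LK}\le1-\varepsilon$ with $0<\varepsilon<1$. Define
$$\Gamma_k=\mathcal T\setminus\mathcal T^k,\qquad R_k=\|\mathbf r^k\|^2,\qquad\Delta_k=R_{k-1}-R_k,\qquad\tau_k=\max_{i\in\Gamma_k}|\langle\phi_i,\mathbf r^{k-1}\rangle|,$$
with $\tau_k=0$ if $\Gamma_k$ is empty. Thus $\tau_k$ is the largest correlation of a correct column that iteration $k$ passes over. The selection rule enters the recovery analysis only through the number
$$\Lambda=\begin{cases}L\varepsilon&\text{for MOLS},\\L/2&\text{for gOMP}.\end{cases}$$

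**Proposition 1.** For $1\le k\le K$ and every $\mathcal B\subseteq\mathcal T$,
$$\|\mathbf\Phi_{\mathcal S^k}'\mathbf r^{k-1}\|^2\le2\Delta_k,\qquad\Lambda\tau_k^2\le\Delta_k,\tag{3}$$
$$R_{k-1}\le\sum_{i\in\mathcal S^k\cap\mathcal T}|x_i\langle\phi_i,\mathbf r^{k-1}\rangle|+\tau_k\|\mathbf x_{\Gamma_k\setminus\mathcal B}\|_1+\sqrt{2R_{k-1}}\,\|\mathbf x_{\mathcal B}\|.\tag{4}$$
If $k\ge2$ and $i\in\mathcal S^k\cap\mathcal T$, then also
$$2|\langle\phi_i,\mathbf r^{k-1}\rangle|\le(1+\Lambda^{-1/2})\sqrt{\Delta_{k-1}+\Delta_k}.\tag{5}$$

*Proof.* See Appendix A.

The exponents in (2) can be explained informally as follows. Failure requires an iteration with no correct index, after which the algorithm never catches up. By (3) and (4), such an iteration needs $\Lambda\lesssim\|\mathbf x_\Gamma\|_1^2/R$, where $\Gamma$ is the missing support and $R$ is the residual power.

It turns out that at most about $\varepsilon^{-1/2}$ coefficients of comparable size can then be found one at a time. Since $\|\mathbf x_\Gamma\|^2\le R/\varepsilon$, failure needs $\Lambda\lesssim\varepsilon^{-3/2}$. MOLS has the smaller value of $\Lambda$ because its normalization can give high scores to $L$ columns that are useful individually but largely redundant together.

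## IV. Exact Sparse Recovery Below the Threshold

### A. Main Results

**Theorem 1.** For every $\eta>0$ there is an $L_0$ with the following property. Let $L\ge L_0$ and $K\ge1$, and consider MOLS or gOMP with the corresponding $\varepsilon_L$ from (2). If $\mathbf\Phi$ has unit-norm columns and
$$\delta_{LK}\le1-(1+\eta)\varepsilon_L,$$
then the algorithm recovers every $K$-sparse $\mathbf x$ from $\mathbf y=\mathbf\Phi\mathbf x$ within $K$ iterations, however ties are broken.

The proof of (1) in [4] shows that every iteration finds a correct index. We instead examine the last time at which a failing run is on schedule. To discard small coefficients, we compare the residual with tails of the signal, an idea from [10] that is also used in [11], [12]. The main new step is the sharp $\ell_1$ estimate of Proposition 3.

### B. Proof of Theorem 1

Set $\varepsilon=(1+\eta)\varepsilon_L$. For both algorithms,
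$$\Lambda\varepsilon^{3/2}\ge\frac{1+\eta}{\sqrt2}.\tag{6}$$
In this proof and in Appendices B and C, asymptotic notation refers to $L\to\infty$ with $\eta$ fixed. It is uniform in $K$, $\mathbf\Phi$ and $\mathbf x$. Suppose, for a contradiction, that $\Gamma_K\ne\emptyset$.

*1) The critical iteration.* Let $k_0$ be the largest $k\in\{0,\dots,K\}$ with $|\Gamma_k|\le K-k$, and put $J=K-k_0\ge1$. From now on we renumber the iterations so that iteration $k_0+t$ carries the index $t$.

By maximality, $|\Gamma_t|\ge J-t+1$ for $1\le t\le J$. Therefore
$$\Gamma_1=\Gamma_0,\qquad|\Gamma_0|=J,\qquad|\Gamma_0\setminus\Gamma_t|\le t\quad(0\le t\le J).\tag{7}$$
In particular, iteration $1$ finds no correct index.

Call $t\ge0$ *admissible* if $L(J-t)\ge J$. Every $t\le J/2$ is admissible, and if $J\le L$, so is every $t<J$. At an admissible time, the selected and correct indices together number at most $L(k_0+t)+J\le LK$. Lemma 1(b) gives
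$$R_t\ge\varepsilon\|\mathbf x_{\Gamma_t}\|^2>0\qquad(t\text{ admissible}).\tag{8}$$

If $J=1$, then (3), (8) and (4) with $\mathcal B=\emptyset$ yield $R_0\le R_0/\sqrt{\Lambda\varepsilon}$. This is impossible, since $\Lambda\varepsilon\to\infty$. Hence $J\ge2$, and $t=1$ is admissible.

*2) The missing coefficients.* Put $t_0=\lceil\varepsilon^{-1/2}\ln^2(1/\varepsilon)\rceil$. Since $L\ge\Lambda$, (6) gives $4t_0\le L$ for large $L$. Define
$$\mathcal B=\begin{cases}\Gamma_{2t_0},&J\ge4t_0,\\\emptyset,&J<4t_0.\end{cases}$$
By (7), $|\Gamma_0\setminus\mathcal B|\le4t_0$. The next two propositions show that the coefficients in $\mathcal B$ are negligible and bound the others.

**Proposition 2.** For large $L$, if $J\ge4t_0$, then $R_{2t_0}\le\varepsilon^6R_1$. Consequently $\|\mathbf x_{\mathcal B}\|^2\le\varepsilon^5R_1$ for every $J$.

*Proof.* See Appendix B.

**Proposition 3.** We have
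$$\|\mathbf x_{\Gamma_0\setminus\mathcal B}\|_1^2\le(2\sqrt2+o(1))\,\varepsilon^{-3/2}R_1.$$

*Proof.* See Appendix C.

*3) Overall condition.* Apply (4) to iteration $1$, where the sum is empty. Proposition 2 gives $(1-o(1))R_0\le\tau_1\|\mathbf x_{\Gamma_0\setminus\mathcal B}\|_1$. Since $\Delta_1+R_1=R_0$, we have $\Delta_1R_1\le R_0^2/4$. By (3) and Proposition 3,
$$(1-o(1))R_0^2\le\frac{2\sqrt2\,\Delta_1R_1}{\Lambda\varepsilon^{3/2}}\le\frac{R_0^2}{\sqrt2\,\Lambda\varepsilon^{3/2}}\le\frac{R_0^2}{1+\eta}.$$
This is a contradiction for large $L$. ∎

## V. Failure of Sparse Recovery Above the Threshold

### A. Main Results

**Theorem 2.** For every $\eta\in(0,1)$ there are $L_0$ and $c>0$ with the following property. Let $K\ge L\ge L_0$, and consider MOLS or gOMP with the corresponding $\varepsilon_L$. There are a $K$-sparse $\mathbf x$ and an $m\times n$ matrix $\mathbf\Phi$, with unit-norm columns and $LK\le m<n$, such that
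$$\delta_{LK}\le\delta_{2LK}\le1-(1-\eta)\varepsilon_L$$
and the algorithm needs at least $K+cK\sqrt{\varepsilon_L}$ iterations to recover $\mathbf x$. The run does not depend on how ties are broken.

For MOLS the excess is thus at least of order $KL^{-1/5}$ iterations. Let $\delta^*(K,L)$ be the supremum of those $\delta$ for which $\delta_{LK}\le\delta$ guarantees recovery of all $K$-sparse signals within $K$ iterations, over matrices with unit-norm columns. Theorems 1 and 2 give the following.

**Corollary 1.** As $L\to\infty$, uniformly in $K\ge L$,
$$1-\delta^*_{\rm MOLS}(K,L)\sim2^{-1/5}L^{-2/5},\qquad1-\delta^*_{\rm gOMP}(K,L)\sim2^{1/3}L^{-2/3}.$$

**Corollary 2.** For all sufficiently large $L$ and all $K\ge L$, there is a matrix with unit-norm columns on which MOLS with parameter $L$ fails to recover some $K$-sparse signal within $K$ iterations. On the same matrix, gOMP with any integer parameter in $[2L^{3/5},L]$ recovers every $K$-sparse signal within $K$ iterations.

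*Proof.* Take the MOLS matrix of Theorem 2 with $\eta=0.04$. Since $0.96\cdot2^{-1/5}>1.04\cdot2^{-1/3}$, Theorem 1 applies to gOMP with each such parameter. ∎

The example has three stages. Two preparatory iterations find one correct index each. A third iteration selects $L$ incorrect columns, which we call *decoys*. The remaining correct columns form a chain that is revealed one link per iteration, so the lost iteration is never made up.

The chain is modeled on Nesterov's tridiagonal example for first-order methods [13, Section 2.1]. To reach the exact constant, we couple it to the incorrect columns selected alongside it. We also prescribe selections by widely separated amplitudes, a device used by Soussen, Gribonval, Idier and Herzet [14].

### B. Proof of Theorem 2

Fix an integer $M\ge\max\{20,12/\eta\}$, and define $\lambda>0$ by
$$8L\lambda^5=1-\tfrac1M\quad\text{(MOLS)},\qquad2L\lambda^3=1-\tfrac1M\quad\text{(gOMP)}.\tag{9}$$
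In both cases $2\lambda^2\ge(1-1/M)\varepsilon_L$, $\lambda\to0$ and $1/L=o(\lambda^2)$. Here and in Appendix D, $L\to\infty$ with $M$ fixed, and implied constants may depend on $M$.

*1) The core matrix.* Put
$$d=\lceil M/\lambda\rceil,\quad\rho=1-\lambda,\quad s=\sqrt{1-\rho^2},\quad\alpha=\sqrt{\tfrac12-\tfrac1M},\quad\omega=\sqrt{2-\tfrac1M},$$
$$b=\lambda^{1/4},\qquad\mu=1-M\lambda,\qquad\gamma=\frac{(\rho-\mu)^2}{s^2},\qquad\sigma=\frac{\mu^2-\gamma}{\rho}.$$
For large $L$ we have $0<\sigma\le\mu\le\rho<1$ and $2d\le L-1$.

Define the $d\times d$ matrix $\mathbf N$ by
$$\mathbf N\mathbf e_1=\mathbf 0,\qquad\mathbf N\mathbf e_t=\mathbf e_{t-1}\ \ (1<t<d),\qquad\mathbf N\mathbf e_d=s\mathbf e_{d-1}+\rho\mathbf e_d.$$
Let $\mathbf S=\operatorname{diag}(1,\dots,1,1/s)$ and $\mathbf a=(\rho,\rho^2,\dots,\rho^d)'$. Then $\mathbf N\mathbf S\mathbf a=\rho\mathbf S\mathbf a$ and $\|\mathbf S\mathbf a\|=\rho/s$. Set
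$$\mathbf E=\gamma\mathbf N(\mathbf N-\rho\mathbf I)(\mathbf I-\sigma\mathbf N)^{-1},\qquad\mathbf A=\alpha(\mathbf I-\rho\mathbf N)\mathbf S,\qquad\mathbf C=\frac{\alpha\sqrt{1-b^2}}{b}\,\mathbf E\mathbf S.$$
These three matrices are upper triangular. We have $\mathbf C\mathbf a=\mathbf 0$, and the last row of $\mathbf C$ vanishes because $N_{dd}=\rho$. The columns of $\mathbf A$ are
$$\alpha\mathbf e_1,\qquad\alpha(\mathbf e_t-\rho\mathbf e_{t-1})\ \ (1<t<d),\qquad\alpha(s\mathbf e_d-\rho\mathbf e_{d-1}).\tag{10}$$

Let $\mathbf f=\mathbf A\mathbf a=\alpha s^2\mathbf S\mathbf a$ and $R=\|\mathbf f\|^2=\alpha^2s^2\rho^2$. From (10),
$$\mathbf A'\mathbf f=(R/\rho)\,\mathbf e_1.\tag{11}$$
Next define
$$X=\sum_{t=2}^{d-1}\rho^t=\frac{1-e^{-M}+o(1)}{\lambda},\qquad\mathbf g=\sqrt R\left(\frac2X\sum_{t=2}^{d-1}\mathbf e_t-\frac{\mathbf e_1}\rho\right).$$
This choice gives
$$\mathbf g'\mathbf a=\sqrt R,\qquad\sqrt R\,\mathbf g+\mathbf A'\mathbf f=\frac{2R}X\sum_{t=2}^{d-1}\mathbf e_t.\tag{12}$$

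Finally, let $\mathbf H=b\mathbf S^{-1}$ and $\bar{\mathbf H}=(\mathbf I-\mathbf H^2)^{1/2}$. Let $\mathbf B=\operatorname{diag}(\beta_1,\dots,\beta_d)$, where
$$\beta_t=\left(1-g_t^2-\|\mathbf A\mathbf e_t\|^2-\|\mathbf C\mathbf e_t\|^2\right)^{1/2}.$$
The core matrix is the square matrix
$$\mathbf F=\begin{pmatrix}\mathbf I/\sqrt2&\mathbf 0&\mathbf B&\mathbf 0\\\mathbf 0&\omega&\mathbf g'&\mathbf 0\\\mathbf 0&\mathbf 0&\mathbf A&-\mathbf H\\\mathbf 0&\mathbf 0&\mathbf C&\bar{\mathbf H}\end{pmatrix}.$$

**Proposition 4.** For large $L$, the numbers $\beta_t$ are real, and the eigenvalues of $\mathbf F'\mathbf F$ lie in
$$\left[\,2\lambda^2(1-10/M),\ \ 2-1/M+o(1)\,\right].$$

*Proof.* See Appendix D.

*2) The columns.* We work in an orthogonal sum $\mathcal H_1\oplus\dots\oplus\mathcal H_{d+3}$ of $L$-dimensional spaces and define $d+3$ groups of $L$ unit vectors. Put $\nu=L^{-2}$.

**Group 1.** Give $\mathcal H_1$ an orthonormal basis consisting of $\mathbf u_t,\bar{\mathbf u}_t$ $(1\le t\le d)$ and $\mathbf o_j$ $(0\le j\le L-1-2d)$. The incorrect columns are $\frac12\mathbf u_t\pm\frac{\sqrt3}2\bar{\mathbf u}_t$ and the $\mathbf o_j$ with $j\ge1$. The correct column is
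$$\theta_1=\nu_1\mathbf o_0+\nu\Big(\tfrac2{\sqrt3}\sum_t\bar{\mathbf u}_t+\sum_{j\ge1}\mathbf o_j\Big),$$
where $\nu_1>0$ makes its norm one.

**Group 2.** Write $\mathcal H_2=\operatorname{span}(\bar{\mathbf o})\oplus\mathcal V$, where $\|\bar{\mathbf o}\|=1$ and $\mathcal V$ is a copy of the zero-sum hyperplane of $\mathbb R^L$. Let $\zeta_j\in\mathcal V$ be the projection of the $j$th coordinate vector. Choose an orthonormal basis $\pi_1,\dots,\pi_{L-1}$ of $\mathcal V$ such that
$$\Big|\Big\langle\zeta_j,\sum_i\pi_i\Big\rangle\Big|\le1\qquad(1\le j\le L).\tag{13}$$
Such a basis exists because every vector of $\mathcal V$ with norm $\sqrt{L-1}$ is the sum of an orthonormal basis. For even $L$, use a zero-sum vector with entries $\pm\sqrt{1-1/L}$. For odd $L$, use one with entries $\pm1$ and a single zero.

The incorrect columns are the $\pi_i$. The correct column is the unit vector $\theta_2=\nu_2\bar{\mathbf o}+\nu\sum_i\pi_i$, with $\nu_2>0$.

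**Group 3.** Write $\mathcal H_3=\operatorname{span}(\mathbf p)\oplus\bar{\mathcal V}$, where $\|\mathbf p\|=1$ and $\bar{\mathcal V}$ is another copy of $\mathcal V$, with corresponding vectors $\bar\zeta_j$. Put $\chi=1-2\lambda^2$ and $\kappa=\sqrt{(L-\omega^2)/(L-1)}<1$. This group consists of the decoys
$$\xi_j=\frac\omega{\sqrt L}\,\mathbf p+\kappa\left(\chi\zeta_j+\sqrt{1-\chi^2}\,\bar\zeta_j\right),\qquad1\le j\le L.$$

**Group $3+t$, for $1\le t\le d$.** Write $\mathcal H_{3+t}=\operatorname{span}(\mathbf q_t,\psi_t)\oplus\mathcal W_t$, where $\mathbf q_t,\psi_t$ are orthonormal. The correct column is
$$\mathbf c_t=\beta_t\mathbf u_t+g_t\mathbf p+\sum_{j\le t}(A_{jt}\mathbf q_j+C_{jt}\psi_j).$$
Let $\mathbf w_t=-H_{tt}\mathbf q_t+\bar H_{tt}\psi_t$. The incorrect columns $\mathbf h_{t,1},\dots,\mathbf h_{t,L-1}$ form an orthonormal basis of $\operatorname{span}(\mathbf w_t)\oplus\mathcal W_t$ whose sum is $\sqrt{L-1}\,\mathbf w_t$.

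All the direct sums above are orthogonal. Let $\mathbf\Psi$ be the square matrix with these columns.

*3) The isometry constant.* First replace $\theta_1,\theta_2$ by $\mathbf o_0,\bar{\mathbf o}$. This changes the matrix by $O(L^{-3/2})$ in norm. Then apply the following orthogonal transformations to the columns.

- Replace each pair in Group 1 by $\mathbf u_t/\sqrt2$ and $\sqrt{3/2}\,\bar{\mathbf u}_t$.
- Replace the decoys by $\omega\mathbf p$ and the vectors $\kappa(\chi\pi_i+\sqrt{1-\chi^2}\,\bar\pi_i)$, where $\bar\pi_i$ is the copy of $\pi_i$ in $\bar{\mathcal V}$.
- Replace the $\mathbf h_{t,i}$ by $\mathbf w_t$ and an orthonormal basis of $\mathcal W_t$.

The resulting Gram matrix is block diagonal. Its blocks are $\mathbf F'\mathbf F$, scalars $1$ and $3/2$, and copies of
$$\begin{pmatrix}1&\kappa\chi\\\kappa\chi&\kappa^2\end{pmatrix}.$$
The last block has eigenvalues $2\lambda^2+O(1/L)$ and $2-2\lambda^2+O(1/L)$. Since $1/L=o(\lambda^2)$, Proposition 4 gives, for large $L$,
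$$\|\mathbf\Psi'\mathbf\Psi-\mathbf I\|\le1-2\lambda^2(1-11/M)\le1-(1-\eta)\varepsilon_L.\tag{14}$$

In particular, the columns are independent. The first $k$ groups lie in $\mathcal H_1\oplus\dots\oplus\mathcal H_k$, so they span that space.

*4) The preparatory iterations.* Consider the $(d+2)$-sparse signal with measurements
$$\mathbf y=Z_1\theta_1+Z_2\theta_2+\sum_ta_t\mathbf c_t=Z_1\theta_1+Z_2\theta_2+\sum_t\beta_ta_t\mathbf u_t+\sqrt R\,\mathbf p+\sum_tf_t\mathbf q_t.$$
The second equality uses (12) and $\mathbf C\mathbf a=\mathbf 0$. We choose $Z_2$ large and then $Z_1$ large.

We claim that this instance is *ordered*, meaning that in each iteration $k$ the columns of Group $k$ have positive scores that strictly exceed the scores of all later groups.

The vector $\theta_1$ has nonzero inner product with every column of Group 1 and is orthogonal to all other columns. This proves the claim for $k=1$ when $Z_1$ is large.

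In iteration 2, divide the scores by $Z_2$ and let $Z_2\to\infty$. The limits are $1$ for $\theta_2$ and $\nu$ for each $\pi_i$. By (13), they are at most $\kappa\chi\nu<\nu$ for the decoys, and they vanish for the later groups. This holds for both rules, since Groups 2 and 3 are orthogonal to $\mathcal H_1$. The claim follows for $k=2$.

*5) The lost iteration.* The residual is now $\sqrt R\,\mathbf p+\sum_tf_t\mathbf q_t$. Each decoy has squared correlation $\omega^2R/L$ and squared projected norm
$$\omega^2/L+\kappa^2(1-\chi^2)=(4+o(1))\lambda^2.$$
By (9), its squared score for the algorithm under consideration is
$$(1+o(1))\,\frac{2-1/M}{2-2/M}\cdot4R\lambda^3.\tag{15}$$

By (12), $\mathbf c_1$ and $\mathbf c_d$ have score zero. Every other $\mathbf c_t$ has correlation $2R/X$ and squared projected norm between $\alpha^2(1+\rho^2)$ and $1$. Under either rule, its squared score is at most
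$$\frac{4R^2}{X^2\alpha^2(1+\rho^2)}=\frac{1+o(1)}{(1-e^{-M})^2}\cdot4R\lambda^3.$$
For large $L$ this is smaller than (15), because $(2-1/M)(1-e^{-M})^2>2-2/M$ when $M\ge20$.

Each $\mathbf h_{t,i}$ has projected norm one and score
$$\frac{H_{tt}f_t}{\sqrt{L-1}}=\frac{b\alpha s^2\rho^t}{\sqrt{L-1}}.\tag{16}$$
This is at most $b\sqrt{R/(L-1)}$, which is below the correlation of a decoy. Thus iteration 3 selects exactly the decoys.

*6) The remaining iterations.* Suppose that the first $2+t$ groups have been selected, where $1\le t\le d$. The residual is $\sum_{j\ge t}f_j\mathbf q_j$.

By (10) and (11), every $\mathbf c_j$ with $j>t$ has score zero. For $j\ge t$, the score of $\mathbf h_{j,i}$ is still given by (16) with $j$ in place of $t$. It is positive and strictly decreasing in $j$.

If $t<d$, the score of $\mathbf c_t$ is at least $\alpha f_t=\alpha^2s^2\rho^t$, which exceeds (16). If $t=d$, only the last group remains, and $\mathbf c_d$ has correlation $\alpha sf_d>0$. Hence the instance is ordered. It has $d+2$ correct indices and needs $d+3$ iterations.

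*7) General sparsity.* The direct sum of two ordered instances is ordered once the first signal is multiplied by a sufficiently large constant. Indeed, the scores in a summand depend only on the selections made in that summand, and they scale with its signal.

Group 2 on its own, with measurements $\theta_2$, is an ordered instance of sparsity one. Its Gram matrix is $\mathbf I+O(L^{-3/2})$. Let $\ell=\lfloor K/(d+2)\rfloor$, and combine $\ell$ copies of the main instance with $K-\ell(d+2)$ copies of this one-group instance.

The result is ordered, has sparsity $K$ and satisfies (14). It has $K+\ell$ groups, the last of which contains a correct index. Recovery therefore takes $K+\ell$ iterations. Since $K\ge L\ge d+2$,
$$\ell\ge\frac K{2(d+2)}\ge cK\sqrt{\varepsilon_L},$$
where $c>0$ depends only on $M$.

To make the system underdetermined, append as a further direct summand the $4LK+1$ unit vertices of a regular simplex in $\mathbb R^{4LK}$. Their pairwise inner products are $-1/(4LK)$, so this summand has $\delta_{2LK}\le1/2$. Its columns have score zero throughout the run and are not selected before recovery. ∎

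## VI. Conclusion

For noiseless measurements, unit-norm columns and $K\ge L\to\infty$, the bound in (1) can be raised to $1-(1+o(1))(2L^2)^{-1/5}$ and no further. The sparsity does not appear in this threshold. The gap between MOLS and gOMP comes from the normalization in the MOLS score, which lets columns lying close to the selected span displace correct ones.

These results are asymptotic in $L$, and we have not estimated $L_0$. They do not determine the threshold for the small values of $L$ used in the experiments of [4], nor do they compare the two algorithms on random instances.

## Appendix A: Proof of Proposition 1

The residuals are projections of $\mathbf y$ onto nested subspaces. Hence the increments $\mathbf r^{k-1}-\mathbf r^k$ are mutually orthogonal, with squared norms $\Delta_k$. Since $\mathbf\Phi_{\mathcal S^k}'\mathbf r^k=\mathbf 0$, Lemma 1(a) gives
$$\|\mathbf\Phi_{\mathcal S^k}'\mathbf r^{k-1}\|^2=\|\mathbf\Phi_{\mathcal S^k}'(\mathbf r^{k-1}-\mathbf r^k)\|^2\le(2-\varepsilon)\Delta_k.$$
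Every selected column has score at least $\tau_k$. For gOMP, the left side is therefore at least $L\tau_k^2$. For MOLS, Lemma 2 shows that it is at least $L\varepsilon(2-\varepsilon)\tau_k^2$. This proves (3).

For (4), write
$$R_{k-1}=\langle\mathbf y,\mathbf r^{k-1}\rangle=\sum_{i\in\Gamma_{k-1}}x_i\langle\phi_i,\mathbf r^{k-1}\rangle.$$
Split the sum over $\mathcal S^k\cap\mathcal T$, $\Gamma_k\setminus\mathcal B$ and $\Gamma_k\cap\mathcal B$. Bound the second part using $\tau_k$, and the third using the Cauchy–Schwarz inequality and Lemma 1(a).

Finally, let $i\in\mathcal S^k\cap\mathcal T$ with $k\ge2$. Since $\langle\phi_i,\mathbf r^k\rangle=0$,
$$2\langle\phi_i,\mathbf r^{k-1}\rangle=\big\langle\phi_i,(\mathbf r^{k-1}-\mathbf r^k)-(\mathbf r^{k-2}-\mathbf r^{k-1})\big\rangle+\langle\phi_i,\mathbf r^{k-2}\rangle.$$
The first term has magnitude at most $\sqrt{\Delta_{k-1}+\Delta_k}$. Because $i\in\Gamma_{k-1}$, the second has magnitude at most $\tau_{k-1}\le\sqrt{\Delta_{k-1}/\Lambda}$. This proves (5). ∎

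## Appendix B: Proof of Proposition 2

*1) Decay down to a tail.* Let $t_0\le t\le J/4$, and let $\mathcal C\subseteq\Gamma_0$ satisfy $|\Gamma_0\setminus\mathcal C|\le8t$. We show that
$$R_{2t}\le\max\{8\|\mathbf x_{\mathcal C}\|^2,\ \varepsilon^6R_t\}.\tag{B.1}$$

Suppose not. Then the iterations $j\in(t,2t]$ split into at most $\lceil6\log_2(1/\varepsilon)\rceil$ intervals $I$, on each of which $P/2<R_{j-1}\le P$ for some $P>0$. Fix one such interval and put $m_j=\|\mathbf x_{\mathcal S^j}\|$. All times up to $2t$ are admissible, so (8) and telescoping give
$$\sum_{j\in I}m_j^2\le\frac P\varepsilon,\qquad\|\mathbf x_{\Gamma_j\setminus\mathcal C}\|_1\le\sqrt{\frac{8tP}\varepsilon}\ \ (j\in I),\qquad\sum_{j\in I}\Delta_j\le P.$$

Apply (4) with $\mathcal C$ in place of $\mathcal B$. Its last term is at most $R_{j-1}/2$, since $R_{j-1}\ge R_{2t}>8\|\mathbf x_{\mathcal C}\|^2$. With (3), this yields
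$$\frac P4\le m_j\sqrt{2\Delta_j}+\sqrt{\frac{8tP\Delta_j}{\Lambda\varepsilon}}.$$
Summing over $I$ and using the Cauchy–Schwarz inequality, we obtain
$$|I|\le4\sqrt{\frac2\varepsilon}+4\sqrt{\frac{8t|I|}{\Lambda\varepsilon}}\le4\sqrt{\frac2\varepsilon}+\frac{|I|}2+\frac{64t}{\Lambda\varepsilon}.$$
By (6) and $t\ge t_0$,
$$\frac{|I|}t\le\frac{12}{\ln^2(1/\varepsilon)}+182\sqrt\varepsilon.$$
The intervals thus contain only $o(t)$ of the $t$ iterations, a contradiction. This proves (B.1).

*2) Removing the tail.* We prove by downward induction on $t$ that
$$R_{2t}\le\varepsilon^6R_t\qquad(t_0\le t\le J/4).\tag{B.2}$$
If $8t>J$, apply (B.1) with $\mathcal C=\emptyset$. Otherwise take $\mathcal C=\Gamma_{4t}$, which is allowed by (7). The time $4t$ is admissible, and (B.2) is already known at $2t$. Therefore
$$8\|\mathbf x_{\mathcal C}\|^2\le8R_{4t}/\varepsilon\le8\varepsilon^5R_{2t}<R_{2t},$$
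and (B.1) implies (B.2) at $t$.

Taking $t=t_0$ proves the first assertion of the proposition. The second follows from (8), and is trivial when $\mathcal B=\emptyset$. ∎

## Appendix C: Proof of Proposition 3

Let $u$ be the first $t\in[1,J]$ with $R_t\le\varepsilon R_1$, and let $u=J$ if there is none. If $J\ge4t_0$, Proposition 2 gives $u\le2t_0\le J/2$. Otherwise $J\le L$. In both cases every $t<u$ is admissible, and $u$ is admissible unless $u=J$. Also, $R_{t-1}>\varepsilon R_1$ for $1\le t\le u$.

*1) Exceptional indices.* Call an iteration $t\in[1,u]$ *fast* if $t=1$ or $\Delta_t>\varepsilon^{1/4}R_{t-1}$, and *slow* otherwise. Since $R_{u-1}>\varepsilon R_1$, the number $n_f$ of fast iterations satisfies
$$n_f\le2+\varepsilon^{-1/4}\ln(1/\varepsilon).$$
In a slow iteration, (3), (6), (8) and Proposition 2 bound the last two terms of (4) by
$$\left(\sqrt{\frac{4t_0\varepsilon^{1/4}}{\Lambda\varepsilon}}+\sqrt2\,\varepsilon^2\right)R_{t-1}=o(1)\,R_{t-1}.$$
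Hence
$$\sum_{i\in\mathcal S^t\cap\mathcal T}|x_i\langle\phi_i,\mathbf r^{t-1}\rangle|\ge(1-o(1))R_{t-1}\qquad(t\text{ slow}).\tag{C.1}$$

Write $h_t=|\mathcal S^t\cap\mathcal T|$. By (C.1), at most $n_f$ iterations in $[1,u]$ have $h_t=0$. By (7), $\sum_{t=1}^uh_t\le u$. It follows that $\sum_{t=1}^u\max\{h_t-1,0\}\le n_f$. If $u=J$, we also have $|\Gamma_J|=J-\sum_{t=1}^Jh_t\le n_f$.

Call $t$ *regular* if $t$ and $t-1$ are both slow and $h_t=1$. At most $3n_f$ iterations in $[1,u]$ are not regular, and together they select at most $4n_f$ correct indices. Add $\Gamma_J$ to these indices if $u=J$. By (8) at time $1$, their coefficients have $\ell_1$-norm at most
$$\sqrt{5n_fR_1/\varepsilon}=o(\varepsilon^{-3/4})\sqrt{R_1}.$$
If $u<J$, then
$$\|\mathbf x_{\Gamma_u\setminus\mathcal B}\|_1\le\sqrt{4t_0R_u/\varepsilon}\le\sqrt{4t_0R_1}=o(\varepsilon^{-3/4})\sqrt{R_1}.$$
Every index of $\Gamma_0\setminus\mathcal B$ not yet counted is selected in a regular iteration.

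*2) Regular iterations.* Let $z_t$ be the magnitude of the correct coefficient selected in a regular iteration $t$, and put $D_t=(\Delta_{t-1}+\Delta_t)/2$. From (5) and (C.1),
$$z_t^2D_t\ge(2-o(1))R_{t-1}^2.$$
Together with the weighted arithmetic–geometric mean inequality, this gives
$$z_t\le\frac{1+o(1)}{(2\varepsilon^3)^{1/4}}\cdot\frac{(\varepsilon z_t^2)^{3/4}D_t^{1/4}}{\sqrt{R_{t-1}}}\le\frac{1+o(1)}{(2\varepsilon^3)^{1/4}}\cdot\frac{3\varepsilon z_t^2+D_t}{4\sqrt{R_{t-1}}}.\tag{C.2}$$

Put $Q_t=\varepsilon\|\mathbf x_{\Gamma_t}\|^2$. For regular $t$, we have $t\ge3$ and
$$\varepsilon z_t^2=Q_{t-1}-Q_t,\qquad R_{t-1}\ge Q_{t-1},\qquad R_{t-1}\ge(1-\varepsilon^{1/4})R_{t-2}.$$
Since $(v-w)/\sqrt v\le2(\sqrt v-\sqrt w)$ whenever $0\le w\le v$ and $v>0$, telescoping bounds the sums over regular $t$:
$$\sum\frac{\varepsilon z_t^2}{\sqrt{R_{t-1}}}\le2\sqrt{Q_1}\le2\sqrt{R_1},\qquad\sum\frac{D_t}{\sqrt{R_{t-1}}}\le(2+o(1))\sqrt{R_1}.$$
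Summing (C.2) and adding the exceptional contributions yields
$$\|\mathbf x_{\Gamma_0\setminus\mathcal B}\|_1\le(2+o(1))(2\varepsilon^3)^{-1/4}\sqrt{R_1}.$$
Squaring proves the proposition. ∎

## Appendix D: Proof of Proposition 4

*1) Preliminary estimates.* The last $d-1$ columns of $\mathbf N$ are orthonormal, so
$$\|\mathbf N\mathbf v\|^2=\|\mathbf v\|^2-v_1^2.\tag{D.1}$$
In particular, $\|\mathbf N\|\le1$. Expanding the definitions gives
$$\gamma=O(\lambda),\qquad1-\sigma=\tfrac12(M^2+2M-1+o(1))\lambda.$$
Since $\sigma\le\rho$, the matrix
$$(\mathbf N-\rho\mathbf I)(\mathbf I-\sigma\mathbf N)^{-1}=-\rho\mathbf I+(1-\rho\sigma)\mathbf N(\mathbf I-\sigma\mathbf N)^{-1}$$
has norm at most $1+(1-\sigma^2)/(1-\sigma)\le3$. Hence
$$\|\mathbf E\|=O(\lambda),\qquad\|\mathbf C\|=O\big(\lambda/(bs)\big)=O(\lambda^{1/4}).$$
Also $\|\mathbf g\|^2=O(\lambda)$ and $\|\mathbf H\|=\lambda^{1/4}$.

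By (10), $\|\mathbf A\mathbf e_t\|^2\le2\alpha^2=1-2/M$. So all $\beta_t$ are real for large $L$. Moreover, $\beta_t^2=2/M+o(1)$ uniformly for $1<t<d$.

*2) The upper bound.* Delete the blocks $\mathbf g'$, $\mathbf C$ and $-\mathbf H$ from $\mathbf F$ to obtain $\mathbf F_0$. Then $\|\mathbf F-\mathbf F_0\|=o(1)$. Partition a vector as $\mathbf z=(\mathbf u,v_0,\mathbf v,\mathbf w)$ according to the block columns of $\mathbf F$.

Each row of $\mathbf A$ has at most two nonzero entries, so $\|\mathbf A\mathbf v\|^2\le2\sum_t\|\mathbf A\mathbf e_t\|^2v_t^2$. Also $\|\mathbf u/\sqrt2+\mathbf B\mathbf v\|^2\le\frac32\|\mathbf u\|^2+\frac32\|\mathbf B\mathbf v\|^2$. Therefore
$$\|\mathbf F_0\mathbf z\|^2\le\tfrac32\|\mathbf u\|^2+\omega^2v_0^2+\sum_{t=1}^d\left(\tfrac32\beta_t^2+2\|\mathbf A\mathbf e_t\|^2\right)v_t^2+\|\mathbf w\|^2.$$
The coefficient of $v_t^2$ is at most $\frac32+\frac12\|\mathbf A\mathbf e_t\|^2\le2-1/M$. Thus $\|\mathbf F\|^2\le2-1/M+o(1)$.

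*3) The lower bound.* The definitions of $\gamma$ and $\sigma$ give $\rho\sigma+\gamma=\mu^2$ and $\rho+\sigma+\gamma\rho=2\mu$. Equivalently,
$$(1-\rho z)(1-\sigma z)+\gamma z(z-\rho)=(1-\mu z)^2$$
as polynomials in $z$. Consequently
$$\mathbf D:=\mathbf I-\rho\mathbf N+\mathbf E=(\mathbf I-\mu\mathbf N)^2(\mathbf I-\sigma\mathbf N)^{-1}.$$
We have $\|(\mathbf I-\mu\mathbf N)^{-1}\|\le1/(1-\mu)$ and
$$(\mathbf I-\sigma\mathbf N)(\mathbf I-\mu\mathbf N)^{-1}=\mathbf I+(\mu-\sigma)\mathbf N(\mathbf I-\mu\mathbf N)^{-1}.$$
It follows that
$$\|\mathbf D^{-1}\|\le\frac{1-\sigma}{(1-\mu)^2}=\frac{1+2/M-1/M^2+o(1)}{2\lambda}.\tag{D.2}$$

Now suppose that $\mathbf F\mathbf z=(\mathbf y_1,y_2,\mathbf y_3,\mathbf y_4)$ has norm at most one. The last block row gives $\mathbf w=\bar{\mathbf H}^{-1}(\mathbf y_4-\mathbf C\mathbf v)$. Because the last row of $\mathbf C$ vanishes, $\mathbf H\bar{\mathbf H}^{-1}\mathbf C=\alpha\mathbf E\mathbf S$. With $\tilde{\mathbf v}=\mathbf S\mathbf v$, the third block row becomes
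$$\alpha\mathbf D\tilde{\mathbf v}=\mathbf y_3+\mathbf H\bar{\mathbf H}^{-1}\mathbf y_4.$$
The right side has norm at most $1+o(1)$. By (D.2), for large $L$,
$$\|\mathbf v\|\le\|\tilde{\mathbf v}\|\le\frac{1+2/M}{2\alpha\lambda}.$$

The two end coordinates of $\mathbf v$ are of smaller order. First, $v_d^2=s^2\tilde v_d^2=O(1/\lambda)$. Second, $\mathbf I-\mathbf N=\mathbf D-\mathbf E-\lambda\mathbf N$ gives $\|(\mathbf I-\mathbf N)\tilde{\mathbf v}\|=O(1)$. By (D.1),
$$v_1^2=\|\tilde{\mathbf v}\|^2-\|\mathbf N\tilde{\mathbf v}\|^2\le2\|\tilde{\mathbf v}\|\,\|(\mathbf I-\mathbf N)\tilde{\mathbf v}\|=O(1/\lambda).$$
Thus $\|\mathbf B\mathbf v\|^2\le(2/M)\|\mathbf v\|^2+o(\lambda^{-2})$.

The first block row gives $\mathbf u=\sqrt2(\mathbf y_1-\mathbf B\mathbf v)$, so $\|\mathbf u\|^2\le(4/M)\|\mathbf v\|^2+o(\lambda^{-2})$. Both $|v_0|=|y_2-\mathbf g'\mathbf v|/\omega$ and $\|\mathbf w\|$ are $o(1/\lambda)$. Altogether,
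$$\|\mathbf z\|^2\le\frac{(1+4/M)(1+2/M)^2+o(1)}{2\lambda^2(1-2/M)}\le\frac1{2\lambda^2(1-10/M)}$$
for large $L$. This proves the lower bound. ∎

## References

[1] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conf. Signals, Systems and Computers*, 1993, pp. 40–44.

[2] S. Chen, S. A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, no. 5, pp. 1873–1896, 1989.

[3] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6202–6216, 2012.

[4] J. Wang and P. Li, "Recovery of sparse signals using multiple orthogonal least squares," *IEEE Trans. Signal Process.*, vol. 65, no. 8, pp. 2049–2062, 2017; arXiv:1410.2505.

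[5] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[6] J. Wen, J. Wang, and Q. Zhang, "Nearly optimal bounds for orthogonal least squares," *IEEE Trans. Signal Process.*, vol. 65, no. 20, pp. 5347–5356, 2017; arXiv:1611.07628.

[7] J. Kim, J. Wang, and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976.

[8] J. Kim and B. Shim, "A near-optimal restricted isometry condition of multiple orthogonal least squares," *IEEE Access*, vol. 7, pp. 46822–46830, 2019.

[9] W. Chen and H. Ge, "A sharp bound on RIC in generalized orthogonal matching pursuit," arXiv:1604.03306.

[10] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[11] Z. Xu, "The performance of orthogonal multi-matching pursuit under the restricted isometry property," *J. Comput. Math.*, vol. 33, no. 5, pp. 495–516, 2015.

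[12] J. Wang, S. Kwon, P. Li, and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[14] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inform. Theory*, vol. 59, no. 5, pp. 3158–3174, 2013.
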